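# Overlapping Computation and Communication in Federated Edge Learning: Sharp Limits for Gaussian Sample Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-efficient designs for *federated edge learning* (FEEL) commonly let each device finish its local gradient before uploading it. This work determines how much can be gained by dropping this *computation-and-communication* (C²) time division from the CPU-GPU system of Zeng, Du, Huang and Leung. Sample gradients are modeled as independent zero-mean isotropic Gaussian vectors, each revealed when its sample has been processed. Frequency bands and speed schedules are set at the start of a round. Devices may use any causal code, with feedback, and must match the mean-square error of an ideal $\alpha$-bit quantizer. For every $\alpha\ge1$, we prove that no scheme uses less than $27/125$ of the energy of optimal time division, and that this constant is sharp. At equal energy, we characterize the largest possible speed-up exactly. It equals $1+(\log_2\alpha-2\log_2\log_2\alpha+O(1))/\alpha$ and lies between $1.08$ and $1.14$ for $\alpha=16$. Under an explicit lower bound on $\alpha$, we also derive the optimal policy for given bandwidths in the limit of large datasets and models. A weaker bound covers non-Gaussian gradients, spectrum sharing, and layer-wise uploading with small micro-batches.

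## I. Introduction

In each round of FEEL, a device spends energy first on computing a local gradient and then on sending it to a server. Both tasks become cheaper when given more time, so they compete for the duration of the round. Zeng, Du, Huang and Leung [1] resolved this competition for devices with a CPU and a GPU. They jointly optimized workload partitioning, processor speeds, bandwidths and the C² time division, and showed that the optimal division equalizes the energy-time rates of the two tasks.

Their policy leaves a device's radio idle while its processors run, and its processors idle while its radio runs. The device could instead describe its partial sum of gradients during the computation and correct that description later. We call this *C² overlapping*. One might expect it to halve the length of a round. We determine its actual value for Gaussian sample gradients.

### A. Time Division and Overlapping in FEEL

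Computing before transmitting is a standard assumption in resource management for FEEL, under both orthogonal and non-orthogonal access [1]–[4]. Several forms of concurrency have been proposed. In [5], some devices upload while others compute, but each device uploads only a finished update. In [6], local training continues while an earlier update is in transit, which changes the learning algorithm. Layer-wise uploading [7] sends the gradient of one layer while back-propagation works on the next. In [8], the upload of raw data is pipelined with training at the server.

These works design and analyze particular protocols. We know of no earlier energy lower bound that covers all causal codes together with all speed schedules.

### B. Sequential Source Coding

The partial sums of sample gradients form a random walk, so overlapping is a problem of sequential source coding [9]. For Gauss–Markov sources with given rates and innovation variances, the least distortion obeys a known recursion [10], [11]. Rate allocation for such sources is studied in [12], and transmission of arriving samples under energy and delay constraints in [13]. We take the recursion and its entropy-power proof from [11] and claim no novelty for them.

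In those works the source evolves at a pace that the designer does not control. In FEEL, the device produces the source itself and pays a cubic power for its speed. Our results concern the joint control of the source and its description.

### C. Contributions

The first three results hold in the Gaussian model of Section II. Their lower bounds apply to every model dimension, dataset size and number of devices. The matching constructions use large datasets and models.

- **Optimal overlapping policy:** For given bandwidths and $\alpha$ above an explicit threshold, a three-phase policy is optimal at every deadline (Theorem 1). The equality of energy-time rates in [1] is replaced by a conservation law for their sum.
- **Sharp energy limit:** We determine exactly which reductions of workload and extensions of the deadline let time division match every overlapping scheme (Theorem 2). For $\alpha\ge1$, overlapping is never worth more than removing $2/5$ of the workload. The smallest possible energy ratio is $27/125$ (Theorem 3).
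- **Sharp latency limit:** The largest speed-up at equal energy tends to one as the precision grows. We obtain its expansion up to $O(1/\alpha)$ (Theorem 4).
- **Extension:** A weaker bound, with a loss in both energy and latency, allows non-Gaussian gradients, time-varying bandwidths and layer-wise uploading within small micro-batches (Theorem 5).

## II. Models and Metrics

Consider one round of duration $T$ with $K$ devices. The power and channel models follow [1]. That work treats a gradient as a packet of bits. To study the transmission of an unfinished gradient, we add a statistical model.

### A. Gradient Model

Device $k$ holds $D$ samples with gradients $\mathbf g_{k,1},\dots,\mathbf g_{k,D}\in\mathbb R^d$. All sample gradients are independent with law $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. By time $T$, the server must form an estimate $\hat{\mathbf g}_k$ of each local gradient $\bar{\mathbf g}_k=D^{-1}\sum_j\mathbf g_{k,j}$ such that

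$$\text{(Fidelity constraint)}\qquad \mathbb E\|\bar{\mathbf g}_k-\hat{\mathbf g}_k\|^2\le \frac{d\sigma^2}{D}\,4^{-\alpha}.\tag{1}$$

The right side is the Gaussian distortion-rate function at $\alpha$ bits per parameter. It thus corresponds to the packet of $L=\alpha d$ bits in [1]. We write $Y=2\alpha\ln2$, so that $4^{-\alpha}=e^{-Y}$.

### B. Model of Heterogeneous Computing

Each sample costs $W/D$ operations, and its gradient becomes available when they are complete. At speeds $f_k(t)$ and $f_k'(t)$, the CPU and GPU draw the total power

$$C_kf_k^3+G_kf_k'^3\ \ge\ a_k(f_k+f_k')^3,\qquad a_k=\frac{C_kG_k}{(\sqrt{C_k}+\sqrt{G_k})^2}.\tag{2}$$

Equality holds for the split $f_k:f_k'=\sqrt{G_k}:\sqrt{C_k}$ of [1, Proposition 1]. The speed profiles and the assignment of samples to processors are arbitrary, but are chosen at the start of the round. Samples may be left unprocessed.

### C. Multiple-Access Model

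Device $k$ holds a band of width $B_k$ throughout the round, with $\sum_kB_k=B$. Its link carries $B_k$ complex symbols per second, with gain $h_k$ and independent Gaussian noise of density $N_0$.

A symbol may be any function of the device's sample gradients available when the symbol starts, of everything the server has received by then, and of independent coding randomness. Let $\mathrm{SNR}(t)$ be the mean received signal-to-noise ratio of the symbol sent at time $t$. The mean transmit power is then $B_kN_0\,\mathrm{SNR}(t)/h_k^2$.

### D. Performance Metric

A *scheme* consists of bandwidths, speed schedules, encoders and estimators satisfying (1). Its *sum energy* $E_\Sigma$ is the expected energy that all devices spend on computing and transmitting.

The benchmark is the optimum of [1, Problem P4], which by (2) equals

$$\textbf{(P1)}\qquad E^{\rm td}_\Sigma(T,W)=\min\ \sum_{k=1}^K\left[\frac{a_kW^3}{t_k'^2}+\frac{B_kt_kN_0}{h_k^2}\Big(2^{\frac{L}{B_kt_k}}-1\Big)\right].$$

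The minimum is over positive variables with $\sum_kB_k=B$ and $t_k'+t_k\le T$. For one device with a given bandwidth, the corresponding minimum is denoted by $E^{\rm td}(T,W)$.

## III. Energy-Efficient C² Overlapping

In this section, we fix one device and its bandwidth and derive its optimal policy. The device is described by

$$A=a_kW^3,\qquad \gamma=\frac{B_kN_0}{h_k^2},\qquad \kappa=\frac{2B_k}{d}.\tag{3}$$

### A. Problem Formulation

Let $x(t)$ be the fraction of the workload executed by time $t$, and let $s(t)=\kappa\int_0^t\ln(1+\mathrm{SNR}(\tau))\,d\tau$. By time $t$, the link has offered $s(t)/(2\ln2)$ bits per parameter.

A *policy* is a pair $(x,s)$ of nondecreasing, absolutely continuous functions with $x(0)=s(0)=0$ and $x(T)\le1$. Consider the problem

$$\textbf{(P2)}\qquad \min_{x,s}\ E(x,s)=\int_0^T\Big[A\dot x^3+\gamma\big(e^{\dot s/\kappa}-1\big)\Big]dt$$

$$\text{s.t.}\qquad \int_0^Te^{s(t)-s(T)}\,dx(t)+1-x(T)\le e^{-Y}.\tag{4}$$

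In (4), the uncertainty created by each piece of work is reduced only by the transmission that follows it.

**Lemma 1** (Operational Meaning).

1. For all $d$ and $D$, every scheme induces at each device a policy that satisfies (4), and the device spends at least $E(x,s)$.
2. Fix $A,\gamma,\kappa$, a policy of finite energy satisfying (4), and $\eta>0$. For large $D$ and then large $d$, a device with these parameters can meet (1) with energy at most $E(x,s)+\eta$, without feedback.

*Proof:* See Appendix A.

### B. Properties of Feasible Policies

Constraint (4) couples $x$ and $s$ multiplicatively, so the convex analysis of [1] does not apply directly. We proceed by assigning a price $\xi\ge0$ to time. Let $\psi(u)=(u-1)e^u+1$ for $u\ge0$, and define

$$u(\xi)=\psi^{-1}(\xi/\gamma),\qquad p(\xi)=3A^{1/3}(\xi/2)^{2/3},\qquad q(\xi)=\frac\gamma\kappa\, e^{u(\xi)}.\tag{5}$$

The functions $p$ and $q$ are increasing and concave, with $p'(\xi)=(2A/\xi)^{1/3}$ and $q'(\xi)=1/(\kappa u(\xi))$. They are the least costs of a unit of $x$ and a unit of $s$, including the charge for time.

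**Lemma 2** (Unit Costs). For all $\xi,\dot x,\dot s\ge0$,

$$A\dot x^3+\xi\ge p(\xi)\dot x,\qquad \gamma(e^{\dot s/\kappa}-1)+\xi\ge q(\xi)\dot s.\tag{6}$$

Equality holds at $\dot x=1/p'(\xi)$ and $\dot s=1/q'(\xi)$, both read as zero when $\xi=0$. Moreover, for $\omega>0$,

$$E^{\rm td}(T,\omega W)=\max_{\xi>0}\ \big[\omega p(\xi)+Yq(\xi)-\xi T\big].\tag{7}$$

*Proof:* See Appendix B.

When the processors and the radio run together, they can share the price of time. If the processors pay a share $w\in[0,1]$, the unit cost of transmission falls by the fraction

$$\varphi_u(w)=1-\frac{q((1-w)\xi)}{q(\xi)}=1-\exp\!\Big(\psi^{-1}\big((1-w)\psi(u)\big)-u\Big).\tag{8}$$

This depends on the device only through the spectral efficiency $u=u(\xi)$. With $y_+=\max\{y,0\}$, define

$$H_u(v)=\varphi_u\big((1-v)_+^{3/2}\big),\qquad J_u(\beta)=\int_0^1\frac{H_u(v)}{v+\beta}\,dv.\tag{9}$$

**Lemma 3** (Energy Lower Bound). Let $(x,s)$ satisfy (4), and put $z=s(T)-Y$. Then $z\ge0$. For every $\xi>0$ and every $\beta>0$ with $\beta(e^{Y+z}-1)\ge1$,

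$$E(x,s)+\xi T\ \ge\ p(\xi)\big[1-\beta(e^z-1)\big]+q(\xi)\big[Y+z-J_{u(\xi)}(\beta)\big].\tag{10}$$

*Proof:* See Appendix C.

### C. Optimal Policy

We now construct a policy that attains (10). Given $\xi>0$, put $u=u(\xi)$ and $b=q(\xi)/p(\xi)$, and let $\beta$ solve

$$\int_0^\infty\frac{1-H_u(v)}{(v+\beta)^2}\,dv=\frac1b.\tag{11}$$

The left side is continuous and strictly decreasing in $\beta$. It lies strictly between $e^{-u}/\beta$ and $1/\beta$. Hence the solution is unique and satisfies $be^{-u}<\beta<b$.

**Algorithm 1** (Three-Phase Overlapping).

- **Phase I** (Computing). Keep the radio off. Compute at speed $\dot x=1/p'(\xi)$ until $x=be^{-u}/\beta$.
- **Phase II** (Overlapping). Let $v=\beta(e^s-1)$ increase strictly from $0$ to $1$, with $\dot x=1/p'(\xi^{\rm cmp})$ and $\dot s=1/q'(\xi^{\rm cmm})$, where

$$\xi^{\rm cmp}=\xi\,(1-v)_+^{3/2},\qquad \xi^{\rm cmm}=\xi-\xi^{\rm cmp}.\tag{12}$$

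- **Phase III** (Uploading). Keep the processors off. Transmit at rate $\dot s=1/q'(\xi)$ until $s=Y+\ln(b/\beta)$.

**Lemma 4** (Attainment). If $be^Y\ge1+\beta$, Algorithm 1 is well defined and has a finite duration $T(\xi)$. It executes the whole workload, meets (4) with equality, and has energy $E$ given by

$$E+\xi T(\xi)=\Phi(\beta):=p(\xi)(1-b+\beta)+q(\xi)\Big[Y+\ln\frac b\beta-J_u(\beta)\Big].\tag{13}$$

*Proof:* See Appendix D.

> **Theorem 1** (Optimal C² Overlapping). Suppose that $4^\alpha\ge1+2\kappa(A/\gamma)^{1/3}$. For every $T>0$, there is a $\xi>0$ with $T(\xi)=T$. Algorithm 1 with this $\xi$ is globally optimal for Problem P2, and its energy is strictly less than $E^{\rm td}(T,W)$.

*Proof:* See Appendix E.

**Remark 1** (Conservation of Energy-Time Rates). Under time division, computation and communication have equal energy-time rates [1, Lemma 5]. Under optimal overlapping, the magnitudes of these rates are $\xi^{\rm cmp}$ and $\xi^{\rm cmm}$, and it is their sum that stays constant. This is the conservation of the Hamiltonian familiar from optimal control. The processors slow down to zero while the radio speeds up from zero, and the CPU-GPU split of [1] remains optimal at every instant.

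## IV. Limits on the Gain of Overlapping

We return to $K$ devices with optimized bandwidths. The condition on $\alpha$ in Theorem 1 is not needed in this section.

### A. Workload-Latency Frontier

**Definition 1** (Compensating Pair). Fix $\alpha>0$. A pair $(\omega,\rho)$ with $0<\omega\le1\le\rho$ is *compensating* if, in every system of Section II, every scheme satisfies $E_\Sigma\ge E^{\rm td}_\Sigma(\rho T,\omega W)$.

In other words, time division matches all schemes once its workload is multiplied by $\omega$ and its deadline by $\rho$. Put

$$\delta=1-\omega\rho^{-2/3},\qquad \varepsilon=1-1/\rho.\tag{14}$$

> **Theorem 2** (Exact Frontier). The pair $(\omega,\rho)$ is compensating if and only if $\delta\ge4^{-\alpha}$ and
> $$J_u(\beta)-\ln\Big(1+\frac\delta\beta\Big)\le Y\varphi_u(\varepsilon)\qquad\text{for all }u,\beta>0.\tag{15}$$
> If either condition fails, there is a counterexample for every $K$.

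*Proof:* See Appendix F.

No device parameter appears in (15). The next two subsections evaluate the criterion at $\rho=1$ and at $\omega=1$.

### B. Energy Gain at Equal Latency

> **Theorem 3** (Sharp Energy Limit). Let $\alpha\ge1$. Every scheme satisfies
> $$E_\Sigma\ \ge\ E^{\rm td}_\Sigma\Big(T,\frac35W\Big)\ \ge\ \frac{27}{125}\,E^{\rm td}_\Sigma(T,W).\tag{16}$$
> For every such $\alpha$ and every $K$, the infimum of $E_\Sigma/E^{\rm td}_\Sigma(T,W)$ over systems and schemes equals $27/125$.

*Proof:* See Appendix G.

**Remark 2** (Extremal Systems). The saving of $78.4\%$ is approached when the spectral efficiency tends to infinity and the upload needs almost the entire round. Time division then forces a short and costly burst of computation. Overlapping cannot spread this burst over the round, because most of the transmission must still follow most of the work.

### C. Latency Gain at Equal Energy

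Let $\rho^*(\alpha)$ be the infimum of all $\rho$ for which $(1,\rho)$ is compensating. It is the supremum of the factors by which a scheme can shorten the round without using more energy than optimal time division. Theorem 2 characterizes it for every $\alpha$, and the following tests bracket it in closed form.

**Proposition 1** (Closed-Form Tests). Let $\omega=1$ and $\rho>1$, and define

$$\alpha_-(\rho)=\frac{\ln(4/\delta)-8/3}{2\varepsilon\ln2},\qquad \alpha_+(\rho)=\frac{6}{7\varepsilon}\log_2\frac{2}{5\delta}.$$

1. If $\alpha<\alpha_-(\rho)$, then $\rho^*(\alpha)\ge\rho$.
2. If $\alpha\ge\alpha_+(\rho)$, $\delta\ge4^{-\alpha}$ and $e^{-7}\le5\delta/2\le1$, then $\rho^*(\alpha)\le\rho$.

> **Theorem 4** (Latency Scaling Law). As $\alpha\to\infty$,
> $$\rho^*(\alpha)=1+\frac{\log_2\alpha-2\log_2\log_2\alpha+O(1)}{\alpha}.\tag{17}$$

*Proofs:* See Appendix H.

**Remark 3** (Separation at High Precision). For fine quantization, the policy of [1] is nearly latency-optimal among all schemes of Section II. This holds uniformly over channel gains, processor efficiencies, bandwidth and the number of devices. Unlike the example in Theorem 3, the systems used for the lower bound in (17) have a low spectral efficiency, of order $1/\ln\alpha$.

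## V. Extension: General Gradients and Layer-Wise Uploading

We now relax three assumptions at once, at the cost of a bound that we do not claim to be sharp.

1. *Spectrum sharing.* The bandwidths follow any schedule $B_k(t)$ chosen at the start of the round, with $\sum_kB_k(t)\le B$. Each symbol occupies one unit of $\int B_k(t)\,dt$.
2. *General gradients.* The sample gradients have finite second moments. Given any value of a latent variable $\Theta$, they are independent and have entropy power at least $\sigma^2$. The right side of (1) is multiplied by $4^{\Delta}$, where $\Delta\ge0$.
3. *Layer-wise uploading.* At most $m$ samples per device are started but unfinished at any time. An encoder may use the whole gradient of a sample as soon as that sample is started.

As an example of the second item, suppose the Gaussian gradients have an unknown common mean $\Theta\sim\mathcal N(\mathbf 0,\varsigma^2\mathbf I)$. An ideal $\alpha$-bit quantizer of the local gradient then corresponds to $\Delta=\frac12\log_2(1+D\varsigma^2/\sigma^2)$.

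**Theorem 5** (General Bound). Under these assumptions, suppose that

$$\varepsilon=\max\Big\{\frac mD+\frac1\alpha,\ \frac{\Delta+\frac12\log_2\alpha}{\alpha}\Big\}<1,$$

and put $\rho=1/(1-\varepsilon)$. Every scheme with deadline $T$ can be replaced by a time-division policy with deadline $\rho T$ and bandwidths $B_k(t/\rho)$. In this policy, each device executes its whole workload, then sends $L$ bits at the Shannon rate, and spends at most $\rho$ times its original energy.

*Proof:* See Appendix I.

The theorem compares policies that share spectrum in the same way. It says nothing when the entire dataset is one micro-batch. Stale gradients and over-the-air aggregation are outside all the models considered here.

## VI. Numerical Results

The table evaluates Proposition 1 at three common precisions. The entries come from its formulas and involve no simulation.

| $\alpha$ | Lower test | Upper test | Largest speed-up |
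|---|---|---|---|
| 8 | $\alpha_-(1.12)\approx9.0$ | $\alpha_+(1.23)\approx7.5$ | $1.12\le\rho^*\le1.23$ |
| 16 | $\alpha_-(1.08)\approx16.7$ | $\alpha_+(1.14)\approx15.8$ | $1.08\le\rho^*\le1.14$ |
| 32 | $\alpha_-(1.05)\approx32.7$ | $\alpha_+(1.09)\approx29.5$ | $1.05\le\rho^*\le1.09$ |

The experiments in [1] use $\alpha=16$. At this precision, a round that is $14\%$ longer lets their policy match the energy of every scheme of Section II. On some systems, $8\%$ is not enough.

## Appendix

### A. Proof of Lemma 1

*Part 1.* We follow the entropy-power argument of [11] and drop the device index. Let $t_1\le\dots\le t_D$ be the times at which the sample gradients become available, with $t_j=T$ for those that never do. Put $\mathbf S_j=\mathbf g_1+\dots+\mathbf g_j$. Let $n_j$ count the symbols that start strictly before $t_j$, and let $n_{D+1}$ count all symbols. Write $R^n$ for the first $n$ outputs of the link.

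Let $U$ collect the gradients of the other devices, the noise on their links, and all coding randomness. By induction over time, everything the server has received is a function of $U$ and the outputs of this link so far. Hence $\mathbf g_j$ is independent of $(\mathbf S_{j-1},U,R^{n_j})$.

Let $\mathsf N(\cdot)=e^{2\mathsf h(\cdot)/d}/(2\pi e)$ denote entropy power, where $\mathsf h$ is the possibly conditional differential entropy. Put $V_0=0$ and $V_j=\mathsf N(\mathbf S_j\mid U,R^{n_{j+1}})$.

The entropy-power inequality [14] states that $\mathsf N(\mathbf X+\mathbf X')\ge\mathsf N(\mathbf X)+\mathsf N(\mathbf X')$ for independent vectors. Apply it for each value of the conditioning variables, and average using the convexity of $y\mapsto\ln(e^y+\sigma^2)$. This gives

$$\mathsf N(\mathbf S_j\mid U,R^{n_j})\ge V_{j-1}+\sigma^2.$$

The noise of symbol $n$ is independent of its input and of $(\mathbf S_j,U,R^{n-1})$ jointly. Therefore

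$$I(\mathbf S_j;R_n\mid U,R^{n-1})\le\mathsf h(R_n)-\mathsf h(\text{noise})\le\ln(1+\mathrm{SNR}_n),$$

and so

$$V_j\ge(V_{j-1}+\sigma^2)\exp\Big(-\frac2d\sum_{n_j<n\le n_{j+1}}\ln(1+\mathrm{SNR}_n)\Big).$$

The symbols with $n>n_j$ lie in $[t_j,T]$. Unrolling the recursion thus gives $V_D\ge\sigma^2\sum_je^{s(t_j)-s(T)}$. The server's mean-square error for $\mathbf S_D$ is at least $dV_D$, so (1) implies

$$\frac1D\sum_{j=1}^De^{s(t_j)-s(T)}\le e^{-Y}.\tag{18}$$

Let $F(t)$ be the fraction of indices with $t_j\le t$. The left side of (18) equals $1-e^{-s(T)}\int_0^TF\,d(e^s)$. Since $F\le x$ on $[0,T)$, replacing $F$ by $x$ and integrating by parts gives (4). The energy bound follows from (2) and (3).

*Part 2.* We use [11, Theorem 1] in the following form. Suppose a sum receives an independent $\mathcal N(\mathbf 0,w_i\mathbf I)$ increment at step $i$, after which $r_i$ bits per coordinate are sent. As $d\to\infty$, predictive quantization approaches the per-coordinate distortions $V_i=(V_{i-1}+w_i)4^{-r_i}$, with $V_0=0$.

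First add a small constant to $\dot s$. This costs less than $\eta$ and makes (4) strict. Next, divide the round at the times $\tau_i=iT/n$, and replace $\dot x$ and $\dot s$ by their averages in each slot. By convexity, the energy does not increase.

In each slot, split the work as in (2) and round each processor's share down to whole samples. Add these samples to the running sum at the end of the slot. In the next slot, send the quantizer's output with a channel code of rate close to capacity. For large $D$ and then large $d$, the normalized distortion is arbitrarily close to

$$\sum_{i=1}^n\big(x(\tau_i)-x(\tau_{i-1})\big)e^{s(\tau_i)-s(T)}+1-x(T).$$

This is below $e^{-Y}$ for large $n$.

To control decoding errors, project the final estimate of $\mathbf S_D$ onto the ball of radius $2\sigma\sqrt{dD}$. The projection does not increase the error when $\mathbf S_D$ lies in the ball. The event that $\mathbf S_D$ lies outside it or that some decoding fails has vanishing probability. By the Cauchy–Schwarz inequality, this event contributes $o(d)$ to the mean-square error. ∎

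### B. Proof of Lemma 2 and Auxiliary Estimates

The first inequality in (6) is the AM-GM inequality for $A\dot x^3$, $\xi/2$ and $\xi/2$. The second is the tangent bound $e^y\ge e^u(1+y-u)$ with $y=\dot s/\kappa$ and $u=u(\xi)$.

Integrating them over the computation and upload periods proves "$\ge$" in (7). Equality holds for the durations $\omega p'(\xi)$ and $Yq'(\xi)$ when these sum to $T$. Such a $\xi$ exists because their sum decreases continuously from $\infty$ to $0$. ∎

We record four estimates for later use. The series $\psi(u)=\sum_{n\ge2}(n-1)u^n/n!$ gives $\psi(\sqrt c\,u)\le c\,\psi(u)$ for $0<c\le1$. Hence

$$q'(c\xi)\le q'(\xi)/\sqrt c.\tag{19}$$

Put $\lambda=1-e^{-u}$ and $\theta=1-\lambda/u$. The function $\varphi_u$ is convex, with $\varphi_u(0)=0$, $\varphi_u(1)=\lambda$ and $\varphi_u'(0)=\xi q'(\xi)/q(\xi)=\theta$. By (19), $\varphi_u'(w)\le\theta/(1-w)$. Therefore

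$$\theta w\le\varphi_u(w)\le\min\Big\{\lambda w,\ \frac{\theta w}{1-w}\Big\}.\tag{20}$$

Next, $\theta=1-\int_0^1(1-\lambda)^r\,dr$. By the binomial series, this is a power series $\lambda/2+\lambda^2/12+\cdots$ whose coefficients are positive and sum to one. Thus

$$\frac{\lambda(6+\lambda)}{12}\le\theta\le\frac{\lambda(1+\lambda)}2.\tag{21}$$

Finally, $(1-v)^{3/2}$ takes values in $[0,1]$ and has integral $2/5$ on $[0,1]$, while $1/(v+\beta)$ is decreasing. Together with (20), this gives

$$J_u(\beta)\le\lambda\int_0^{2/5}\frac{dv}{v+\beta}=\lambda\ln\Big(1+\frac2{5\beta}\Big).\tag{22}$$

### C. Proof of Lemma 3

Multiplying (4) by $e^{s(T)}$ gives

$$\int_0^T e^s\,dx+(1-x(T))e^{s(T)}\le e^z.\tag{23}$$

The left side is at least one, so $z\ge0$.

Put $v(t)=\beta(e^{s(t)}-1)$ and split $\xi$ as in (12). By (5) and (8),

$$p(\xi^{\rm cmp})=p(\xi)(1-v)_+,\qquad q(\xi^{\rm cmm})=q(\xi)\big(1-H_u(v)\big).\tag{24}$$

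Apply the two inequalities in (6) with the prices $\xi^{\rm cmp}$ and $\xi^{\rm cmm}$, respectively. Adding them and integrating yields

$$E(x,s)+\xi T\ge p(\xi)\int(1-v)_+\,dx+q(\xi)\int\big(1-H_u(v)\big)\,ds.\tag{25}$$

By hypothesis $v(T)\ge1$. Since $ds=dv/(v+\beta)$, the last integral equals $Y+z-J_u(\beta)$.

Inequality (23) is equivalent to $\int v\,dx+(1-x(T))v(T)\le\beta(e^z-1)$. It follows that

$$\int(1-v)_+\,dx\ge x(T)+(1-x(T))v(T)-\beta(e^z-1)\ge1-\beta(e^z-1).$$

Substitution into (25) proves (10). ∎

### D. Proof of Lemma 4

Parametrize Phase II by $v\in[0,1]$, so that $dt=q'(\xi^{\rm cmm})\,dv/(v+\beta)$. Since $\xi^{\rm cmm}\ge v\xi$, (19) gives $q'(\xi^{\rm cmm})\le q'(\xi)/\sqrt v$. The phase therefore has finite length. It ends at $s=\ln(1+1/\beta)$, which is at most $Y+\ln(b/\beta)$ by hypothesis. Hence Phase III is well defined.

Differentiate (24) in $v$ and use $d\xi^{\rm cmm}=-d\xi^{\rm cmp}$. This gives $q'(\xi^{\rm cmm})/p'(\xi^{\rm cmp})=-bH_u'(v)$, so in Phase II

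$$dx=-\frac{bH_u'(v)}{v+\beta}\,dv.$$

We have $H_u(0)=\lambda$ and $H_u(1)=0$. By integration by parts and (11), the work done in Phase II is

$$b\Big[\frac\lambda\beta-\int_0^1\frac{H_u(v)}{(v+\beta)^2}\,dv\Big]=b\Big[\frac\lambda\beta-\frac1\beta+\frac1b\Big]=1-\frac{be^{-u}}\beta.$$

With Phase I, this completes the workload. Since $e^s=(v+\beta)/\beta$,

$$\int e^s\,dx=\frac{be^{-u}}\beta+\frac{b\lambda}\beta=\frac b\beta=e^z.$$

Thus (23), and hence (4), holds with equality. The speeds attain (6) at all times, and all work is done while $v\le1$. Every inequality leading to (10) is therefore an equality, which gives (13). ∎

### E. Proof of Theorem 1

Since $\psi(u)\le ue^u\le e^{3u/2}$, every $\xi>0$ satisfies

$$\frac1b=\frac{3\kappa}{2^{2/3}}\Big(\frac A\gamma\Big)^{1/3}\psi(u)^{2/3}e^{-u}\le2\kappa\Big(\frac A\gamma\Big)^{1/3}\le e^Y-1.\tag{26}$$

Hence $be^Y\ge1+b>1+\beta$, and Lemma 4 applies.

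*Optimality.* Take any feasible policy with deadline $T(\xi)$, and let $\tilde z=s(T)-Y$ for that policy. Put $\tilde\beta=be^{-\tilde z}\le b$. Then $\tilde\beta(e^{Y+\tilde z}-1)\ge b(e^Y-1)\ge1$, so Lemma 3 gives $E(x,s)+\xi T\ge\Phi(\tilde\beta)$. Moreover,

$$\Phi'(\tilde\beta)=q(\xi)\Big[\frac1b-\int_0^\infty\frac{1-H_u(v)}{(v+\tilde\beta)^2}\,dv\Big]$$

is increasing and vanishes at $\beta$. Thus $\Phi(\tilde\beta)\ge\Phi(\beta)$, which proves optimality. Strict improvement over time division follows from (7), because

$$\Phi(\beta)\le\Phi(b)<p(\xi)+Yq(\xi)\le E^{\rm td}(T,W)+\xi T.$$

*Range of deadlines.* The root $\beta$ depends continuously on $\xi$. So does $T(\xi)$, by dominated convergence with the bound in Appendix D. As $\xi\to0$, we have $T(\xi)\ge Yq'(\xi)\to\infty$.

At each instant, one of the prices in (12) is at least $\xi/2$. Therefore

$$T(\xi)\le p'(\xi/2)+\big(Y+\ln(b/\beta)\big)\,q'(\xi/2).$$

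Restricting the integral in (11) to $v\ge1$ gives $b\le1+\beta$. As $\xi\to\infty$, the identity in (26) gives $b\to\infty$. Hence $b/\beta\to1$ and $T(\xi)\to0$, so every deadline is attained. ∎

### F. Proof of Theorem 2

*Sufficiency.* Consider one device of a scheme and its policy from Lemma 1. If $z>0$, take $\beta=\delta/(e^z-1)$. Then $z=\ln(1+\delta/\beta)$ and $\beta(e^{Y+z}-1)\ge\delta e^Y\ge1$. For every $\xi>0$, (10) and (15) give

$$E(x,s)+\xi T\ge(1-\delta)p(\xi)+Yq(\xi)\big(1-\varphi_u(\varepsilon)\big)=\omega p(\xi/\rho)+Yq(\xi/\rho).\tag{27}$$

If $z=0$, let $\beta\to\infty$ in (10). This gives the lower bound $p(\xi)+Yq(\xi)$, which also implies (27).

Write $\xi T=(\xi/\rho)(\rho T)$ and maximize over $\xi$. By (7), $E(x,s)\ge E^{\rm td}(\rho T,\omega W)$. The scheme's bandwidths are feasible for P1, so summing over devices proves the claim.

*Reduction to one device.* The objective of P1 is jointly convex, because each communication term is a nonnegative combination of the convex functions $(B_kt_k)^{1-n}$, $n\ge1$. For identical devices, equal bandwidths are therefore optimal. By Lemma 1, it suffices to find $A,\gamma,\kappa,T$ and a feasible policy with $E(x,s)<E^{\rm td}(\rho T,\omega W)$, and then to take $K$ copies.

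*Necessity of $\delta\ge e^{-Y}$.* Suppose $\delta<e^{-Y}$, and set $T=\gamma=\kappa=1$. Choose $x_0\in(1-e^{-Y},1-\delta)$ and then $t_0<1$ with $x_0^3/t_0^2<(1-\delta)^3$. Execute the fraction $x_0$ at constant speed during $[0,t_0]$. Afterwards, transmit at a constant rate large enough for (4).

The transmit energy does not depend on $A$. For large $A$, the total energy is thus below $A(1-\delta)^3=A\omega^3/\rho^2$, which is at most $E^{\rm td}(\rho,\omega W)$.

*Necessity of (15).* Suppose $\delta\ge e^{-Y}$ and that (15) fails for some $u$. Put $Q(\beta)=J_u(\beta)-\ln(1+\delta/\beta)$. Then $Q\to0$ as $\beta\to\infty$. By (22) and $\lambda<1$, we also have $Q\to-\infty$ as $\beta\to0$. Hence $Q$ has a maximizer $\beta$, and $Q(\beta)>Y\varphi_u(\varepsilon)$.

The equation $Q'(\beta)=0$ is exactly (11) with $b=\beta+\delta$. Set $\gamma=\kappa=1$ and $\xi=\psi(u)$, and choose $A$ so that $q(\xi)/p(\xi)=\beta+\delta$. Since $be^Y\ge\beta+\delta e^Y\ge\beta+1$, Lemma 4 applies. With $T=T(\xi)$, it gives

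$$\begin{aligned}E+\xi T&=(1-\delta)p(\xi)+q(\xi)\big(Y-Q(\beta)\big)\\&<\omega p(\xi/\rho)+Yq(\xi/\rho)\le E^{\rm td}(\rho T,\omega W)+\xi T.\end{aligned}$$

This is the required policy. ∎

### G. Proof of Theorem 3

For $(\omega,\rho)=(3/5,1)$, we have $\delta=2/5\ge4^{-\alpha}$, and (22) implies (15). This proves the first inequality in (16). The second holds because the smaller workload multiplies the computation terms of P1 by $27/125$ and leaves the other terms unchanged.

For sharpness, it suffices to consider one device, as in Appendix F. Fix $\tau\in(0,Y)$ and put

$$x(t)=1-(1-t/\tau)_+^{3/2},\qquad s(t)=t,\qquad z=\ln\int_0^\tau e^t\,dx(t),\qquad T=Y+z.$$

This policy meets (4) with equality. Direct integration gives $\int\dot x^3\,dt=27/(20\tau^2)$ and $z=2\tau/5+O(\tau^2)$. Take $A=1$, $\kappa=1/u$ and $\gamma=e^{-u}/u$. Then

$$E(x,s)\le\frac{27}{20\tau^2}+\frac Tu.$$

Now consider time division, and fix $t_0\in(0,Y)$. An upload of length at most $t_0$ costs at least $\gamma t_0(e^{uY/t_0}-1)$, which tends to infinity with $u$. A longer upload forces a computation energy of at least $(T-t_0)^{-2}$. Letting $u\to\infty$ and then $t_0\uparrow Y$ gives $\liminf_{u\to\infty}E^{\rm td}(T,W)\ge z^{-2}$.

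The limiting energy ratio is therefore at most $27z^2/(20\tau^2)$. This tends to $27/125$ as $\tau\to0$. ∎

### H. Proofs of Proposition 1 and Theorem 4

Here $\omega=1$. Since $E_\Sigma^{\rm td}$ is nonincreasing in the deadline, a compensating pair stays compensating when $\rho$ increases. Put $\delta'=5\delta/2$ and $\Lambda=\ln(1/\delta)$.

*Sufficient conditions.* For all $y\ge0$,

$$\lambda\ln(1+y)-\ln(1+\delta'y)\le\lambda\big(\ln(\lambda/\delta')\big)_+.$$

For $\lambda\le\delta'$, this follows from the concavity bound $\lambda\ln(1+y)\le\ln(1+\lambda y)$. For $\lambda>\delta'$, use $1+y\le(\lambda/\delta')(1+\delta'y/\lambda)$ and then the same bound.

Take $y=2/(5\beta)$ and use (20)–(22). Condition (15) holds whenever

$$\frac{12\big(\ln(\lambda/\delta')\big)_+}{6+\lambda}\le\varepsilon Y\qquad\text{for all }\lambda\in(0,1].\tag{28}$$

If $0\le\ln(1/\delta')\le7$, the left side is nondecreasing in $\lambda$. Evaluating it at $\lambda=1$ proves part 2 of Proposition 1.

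For general $\delta$, put $w=\Lambda-\ln\Lambda+2$, and note that $w\ge\Lambda/2$. The inequality $\ln y\le y-1$ at $y=\lambda\Lambda/12$ gives

$$\ln(\lambda/\delta')\le\Lambda+\ln\lambda\le w+\frac{\lambda\Lambda}{12}\le w\Big(1+\frac\lambda6\Big).$$

Hence (28) holds if

$$\varepsilon Y\ge2(\Lambda-\ln\Lambda+2).\tag{29}$$

*Necessary conditions.* By (20), $\varphi_u$ converges uniformly to the identity as $u\to\infty$. Let $u\to\infty$ and then $\beta\to0$ in (15). We obtain

$$\varepsilon Y\ge\Lambda-\int_0^1\frac{1-(1-v)^{3/2}}v\,dv=\Lambda-\frac83+2\ln2.$$

This proves part 1 of Proposition 1.

Next, suppose $\Lambda\ge2$, and choose $\lambda=1/\Lambda$ and $\beta=\delta/\lambda$. Then $e^u\le2$. For $v\in[0,1]$, let $\tilde u\in[0,u]$ solve $\psi(\tilde u)=(1-(1-v)^{3/2})\psi(u)$. We have $y^2/2\le\psi(y)\le y^2e^y/2$ and $1-(1-v)^{3/2}\le3v/2$, so $\tilde u\le2u\sqrt v$. By convexity of the exponential,

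$$\lambda-H_u(v)=e^{-u}(e^{\tilde u}-1)\le\lambda\tilde u/u\le2\lambda\sqrt v.$$

It follows that $J_u(\beta)\ge\lambda(\ln(1/\beta)-4)$. Since $\ln(1+\delta/\beta)\le\lambda$, the left side of (15) is at least $\lambda(\Lambda-\ln\Lambda-5)$. By (20) and (21), its right side is at most $Y(\rho-1)\lambda(1+\lambda)/2$. Thus (15) requires

$$(\rho-1)Y\ge\frac{2(\Lambda-\ln\Lambda-5)}{1+1/\Lambda}\ge2(\Lambda-\ln\Lambda-6).\tag{30}$$

*Inversion.* For a constant $c$, put $\rho=1+\frac2Y(\ln Y-2\ln\ln Y+c)$. As $Y\to\infty$, we have $\delta\sim\frac23(\rho-1)$, so $\delta\ge e^{-Y}$ eventually. Furthermore, $\varepsilon Y=(\rho-1)Y+o(1)$ and

$$\Lambda-\ln\Lambda=\ln Y-2\ln\ln Y+\ln\tfrac34+o(1).$$

For large $Y$, (29) therefore holds with $c=2$, while (30) fails with $c=-7$. Substituting $Y=2\alpha\ln2$ gives (17). ∎

### I. Proof of Theorem 5

Fix a device. In the proof of (18), include $\Theta$ in $U$, let $t_j$ be the starting time of sample $j$, and put $s(t)=\frac2d\int_0^tB_k(\tau)\ln(1+\mathrm{SNR}(\tau))\,d\tau$. That proof uses only conditional independence and the lower bound $\sigma^2$ on entropy power. It therefore yields (18) with right side $4^{\Delta-\alpha}$.

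Let $E^{\rm cmp}$ be the device's computation energy. Put $\tau_0=\big(A/(\rho^3E^{\rm cmp})\big)^{1/2}$, read as $\infty$ if $E^{\rm cmp}=0$, and let $\tau=\min\{\tau_0,T\}$. By (2) and Hölder's inequality,

$$x(\tau)\le(E^{\rm cmp}/A)^{1/3}\tau^{2/3}\le1/\rho.$$

At most $D/\rho+m$ samples have thus been started by time $\tau$. At least $D\varepsilon-m\ge D/\alpha$ indices satisfy $t_j\ge\tau$, and so $e^{s(\tau)-s(T)}\le\alpha\,4^{\Delta-\alpha}$. The number of bits that the link offers after time $\tau$ is

$$\frac{d\,\big(s(T)-s(\tau)\big)}{2\ln2}\ge d\Big(\alpha-\Delta-\frac12\log_2\alpha\Big)\ge\frac L\rho>0.$$

In particular, $\tau=\tau_0<T$.

In the new policy, the device executes its whole workload at constant speed during $[0,\rho\tau]$. This costs $A/(\rho\tau)^2=\rho E^{\rm cmp}$. At each time $t\in[\rho\tau,\rho T]$, it uses the bandwidth and mean power that the scheme used at time $t/\rho$. It thereby sends at least $L$ bits with at most $\rho$ times the original transmit energy. All devices stretch time by the same factor, so the bandwidth constraint is preserved. ∎
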